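# Optimally Robust Feature Importance from Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance scores built from abductive explanations never credit a formally irrelevant feature, and in experiments they survive attacks that deceive SHAP and LIME. We determine how robust any score with this guarantee can be. Let an adversary alter a $2^{-L}$ fraction of the predictions of a balanced model on $n$ binary features. If $L=O(\sqrt n)$, the adversary can move a constant fraction of the total importance, whatever score is used. If $\sqrt n\ll L\ll n$, the best possible score limits the fraction moved to exactly $\exp(-(2+o(1))L^2/n)$. The Holler-Packel, Deegan-Packel, Responsibility and Shapley-Shubik indices let the adversary move almost all the importance throughout this range. We construct an optimal score, and a closed-form aggregator that is optimal up to the constant in the exponent. Finally, we show that the but-for test is essentially the only symmetric, dummy-invariant aggregator that withstands a constant rate of noise.

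## 1 Introduction

An abductive explanation is a minimal set of features whose values force a model's decision (Shih et al., 2018; Ignatiev et al., 2019). One decision may have many such explanations, and Biradar et al. (2023) summarize them by feature importance scores. Their case for these scores has two parts. The scores satisfy the *Null Feature* axiom, which SHAP violates: a feature that lies in no abductive explanation receives zero. The scores also resist, in experiments, the attack of Slack et al. (2020), in which a model's owner rewrites its behavior on inputs that almost never occur.

That attack was designed against SHAP and LIME. An owner who targets abductive explanations can do more.

**Example 1.1.** A lender uses two groups of $n/2$ binary features. Group $P_1$ holds proxies for a protected attribute, and group $P_2$ holds financial indicators. A loan is approved if a majority of either group is favorable. About a quarter of all inputs qualify through both groups.

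The lender now turns a $2^{-n^{0.49}}$ fraction of the inputs into rejections. With one choice of these inputs, no feature of $P_1$ appears in any abductive explanation of almost any doubly qualified applicant. With another choice, the same holds for $P_2$ (Theorem 3.5). Under Null Feature, the lender therefore decides which group receives all the credit. The total SHAP score of each group is essentially unchanged.

Here the Null Feature axiom itself is what the lender exploits. We ask how much robustness is compatible with it.

### 1.1 Our Contributions

**Conceptual:** We measure robustness by the expected share of importance that an adversary can move. We introduce two measures that keep this share small, the *flow index* and the *chain index*.

**Theoretical:** Our main result determines the optimal robustness among all measures satisfying Null Feature, including the constant in the exponent (Theorem 3.1). Robustness becomes possible exactly when the altered fraction of predictions is $2^{-\omega(\sqrt n)}$. We also characterize axiomatically the aggregators that tolerate a constant rate of change (Theorem 3.6), and show that four existing indices are far from optimal (Section 4).

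**Algorithmic:** At typical points, the chain index can be sampled with $2^{O(\sqrt n)}$ model evaluations. Naming even one relevant feature requires $2^{\Omega(\sqrt n)}$ evaluations (Proposition 3.4).

### 1.2 Related Work

Aggregators of abductive explanations were proposed independently by Biradar et al. (2023) and Yu et al. (2023), following the critique of SHAP (Lundberg and Lee, 2017) by Huang and Marques-Silva (2023). Létoffé et al. (2024) add the Shapley-Shubik index and other power indices; see Létoffé et al. (2026) for a survey. Huang et al. (2025) use weighted sums over contrastive explanations, and Bienvenu et al. (2025) use size-weighted sums over minimal supports of database queries. The chain index has this same form. What is new is its choice of weights and its guarantee. We know of no earlier robustness guarantee of this kind for scores that satisfy Null Feature.

Slack et al. (2020) and Anders et al. (2020) manipulate explanations by changing a model away from the data manifold. We use the uniform distribution, so the adversary has no such free region. Other impossibility theorems for attribution rest on linearity (Bilodeau et al., 2024) or on collinear features (Caraker et al., 2026). Ours need neither.

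The scale $\sqrt n$ is familiar from adversarial examples on the hypercube (Diochnos et al., 2018). Our upper bounds use the sequential coupling of Marton (1986), reverse hypercontractivity (Mossel et al., 2006), and the principle that strongly concave programs have stable solutions (Bousquet and Elisseeff, 2002). The idea that points between two large sets are well spread comes from Ollivier and Villani (2012) and Gozlan et al. (2014). Our attacks use sparse sets that meet all subcubes of a given dimension (Alon et al., 2007; Ellis et al., 2024; Pejić, 2026). The elementary random construction is enough for us.

## 2 Preliminaries

The features are $N=[n]$, and $\mu$ is the uniform distribution on $\{0,1\}^n$. Expectations over $x$ are taken under $\mu$. A *model* is a nonconstant function $f:\{0,1\}^n\to\{0,1\}$. It is *balanced* if each outcome has probability at least $1/4$. We write $\operatorname{dist}(f,g)=\mu(f\ne g)$, and $a\ll b$ means $a=o(b)$.

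Let $x^T$ be $x$ with the features in $T$ flipped, and let $Q(x,T)=\{x^U:U\subseteq T\}$. A set $S$ is *sufficient* if $f$ is constant on $Q(x,N\setminus S)$. The minimal sufficient sets are the *abductive explanations*. They form the family $\mathcal M(x,f)$, and those containing $i$ form $\mathcal M_i(x,f)$. Feature $i$ is *null* if $\mathcal M_i(x,f)=\emptyset$.

The minimal sets $C$ with $f(x^C)\ne f(x)$ are the *contrastive explanations*, and they form $\mathcal C(x,f)$. Each of the two families consists of the minimal hitting sets of the other (Ignatiev et al., 2020). So each determines the other, and a feature is null exactly when it lies in no contrastive explanation. Whether $C\in\mathcal C(x,f)$ depends only on the values of $f$ on $Q(x,C)$.

A *measure* $\beta$ assigns a vector $\beta(x,f)\in\mathbb R^n$ to each point and model. We write $\beta_P=\sum_{i\in P}\beta_i$. An *aggregator* is a measure that depends only on $\mathcal M(x,f)$.

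### 2.1 An Adversarial Perspective

The adversary may replace a balanced model $f$ by any $g$ with $\operatorname{dist}(f,g)\le\varepsilon$. Throughout, $\varepsilon=2^{-L}$ with $L\ge3$. Some balance is needed, since otherwise the adversary could rewrite an entire class.

A *$d$-fence* is a set of points that meets every $d$-dimensional subcube. For $1\le d\le r$, the cube $\{0,1\}^r$ has a $d$-fence of density at most $2r2^{-d}$. Indeed, $2r2^{r-d}$ independent uniform points miss a given $d$-dimensional subcube with probability at most $e^{-2r}$, and there are at most $3^r$ subcubes. We always take
$$d=\lceil L+\log_2(2n)\rceil,$$
so that our fences have density at most $\varepsilon$.

## 3 A Framework for Robust Aggregation

We call a measure *sound* if it has the following two properties.

**Null Feature:** Every null feature receives the score $0$.

**Normalization:** The scores are nonnegative and sum to $1$.

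Each index of Biradar et al. becomes sound when divided by its total. A sound measure need not be an aggregator, and it may inspect the entire model.

The *manipulability* of a sound measure is
$$\operatorname{Man}_\beta(n,L)=\max_{\substack{f\text{ balanced}\\ \operatorname{dist}(f,g)\le 2^{-L}}}\ \mathbb E_x\Big[\tfrac12\|\beta(x,f)-\beta(x,g)\|_1\Big].$$
This is the expected fraction of the importance that the adversary can reassign. Let $\Delta(n,L)$ be its infimum over all sound measures.

**Theorem 3.1.** *Let $n\to\infty$ and $L=L(n)$.*

1. *If $L=O(\sqrt n)$, then $\Delta(n,L)$ is bounded away from $0$.*
2. *If $\sqrt n\ll L\ll n$, then*
$$\Delta(n,L)=\exp\Big(-(2+o(1))\frac{L^2}{n}\Big).$$

| Measure | Aggregator | Manipulability |
|---|---|---|
| Holler-Packel, Deegan-Packel, Responsibility, Shapley-Shubik | yes | $1-o(1)$ |
| Chain index | yes | $\exp(-\Theta(L^2/n))$ |
| Flow index (optimal) | uses the whole model | $\exp(-(2+o(1))L^2/n)$ |

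*Table 1: Manipulability of the normalized measures when $\sqrt n\ll L\ll n$.*

All proofs appear in the appendices.

### 3.1 The Flow Index

A contrastive explanation $C$ of $x$ survives any attack that avoids $Q(x,C)$. We therefore weight the explanations of all points jointly, so that no small set of inputs touches much of the weight.

Fix $\kappa\in(0,1]$. A *flow* for $f$ gives a weight $w(x,C)\ge0$ to each point $x$ and each $C\in\mathcal C(x,f)$. We require $\sum_Cw(x,C)\le1$ for every $x$, and
$$\mathbb E_x\sum_{C:\ Q(x,C)\cap D\ne\emptyset}w(x,C)\le\kappa\qquad\text{for every }D\text{ with }\mu(D)\le\varepsilon.\tag{1}$$
The *load* of a flow and its *value* are
$$\lambda_i(x)=\sum_{C\ni i}\frac{w(x,C)}{|C|},\qquad \Phi(\lambda)=\mathbb E_x\sum_{i\in N}\sqrt{\lambda_i(x)}.$$
The possible loads form a polytope and $\Phi$ is strictly concave, so there is a unique maximizing load $\lambda^f$. The *flow index* is $\lambda^f(x)/\|\lambda^f(x)\|_1$.

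**Theorem 3.2.** *The flow index is well defined and sound, and it is positive on every non-null feature. Fix $\gamma\in(0,1/4)$, let $\sqrt n\ll L\ll n$, and take $\kappa=2^{-\gamma L}$. For large $n$, its manipulability is at most*
$$3\exp\big(-2(1-4\gamma)^2L^2/n\big).$$

### 3.2 The Chain Index

The flow index depends on $L$ and solves an exponentially large program. Our second measure is an aggregator with no parameters. Put
$$u_i(x,f)=\sum_{C\in\mathcal C(x,f):\ i\in C}\frac{(|C|-1)!\,(n-|C|)!}{n!},\qquad W(x,f)=\sum_{i\in N}u_i(x,f)=\sum_{C\in\mathcal C(x,f)}\binom n{|C|}^{-1}.$$
The *chain index* is $u(x,f)/W(x,f)$. It uses Shapley's weights, but only on minimal sets. Equivalently, $u_i$ is the probability that, in a random ordering of the features, the prefix ending at $i$ is a contrastive explanation. The index is sound and is positive on every non-null feature.

**Theorem 3.3.** *For all $3\le L\le n$, the manipulability of the chain index is at most*
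$$8e^{-L^2/(23n)}+2n\,2^{-L/2}.$$

**Proposition 3.4.** *For each fixed $\zeta>0$, there is an algorithm that, given $x$ and black-box access to a balanced model, makes $2^{O(\sqrt n)}$ evaluations and samples from the chain index, with total variation error at most $\zeta$ on average over $x$.*

*Conversely, suppose that for every balanced model, an algorithm names a non-null feature of a uniformly random $x$ with probability at least $0.9$. Then it needs $2^{\Omega(\sqrt n)}$ evaluations.*

### 3.3 Impossibilities

The lower bound in Theorem 3.1 comes from a version of Example 1.1 with $m$ groups.

**Theorem 3.5.** *Fix $m\ge2$ and let $L\ll n$. For large $n$, there are a balanced model $f$, a set $E\subseteq f^{-1}(1)$, a partition $P_1,\dots,P_m$ of $N$, and models $g_1,\dots,g_m$ with $\operatorname{dist}(f,g_j)\le\varepsilon$, such that:*

1. *If $x\in E$ and $g_j(x)=1$, then every feature of $P_j$ is null for $(x,g_j)$.*
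2. *If $L\gg\sqrt n$, then $\mu(E)=\exp\big(-(2+o(1))(\tfrac m{m-1})^2L^2/n\big)$.*
3. *If $m=2$ and $L/\sqrt n\to c<\infty$, then $\mu(E)\to\Pr[\mathcal N(0,1)\ge\sqrt8\,c]^2$.*

*Consequently, if a measure $\beta$ satisfies Null Feature and $|\beta_N(x,f)|\ge s$ on $E$, then for some $j$,*
$$\mathbb E_x\big|\beta_{P_j}(x,f)-\beta_{P_j}(x,g_j)\big|\ge s\Big(\frac{\mu(E)}m-\varepsilon\Big).\tag{2}$$

Inequality (2) allows negative scores and concerns one fixed group of features. It applies with $s=1/4$ to scores that sum to $f(x)-\mathbb Ef$, as SHAP scores do.

One might hope to escape by placing no condition on the total score. For aggregators, defined for every number of features, very little is gained. If $f$ has $m$ features, let $f^{(n)}$ be the same model with $n-m$ ignored features appended.

**Symmetry:** Permuting the features permutes the scores in the same way.

**Dummy Invariance:** For $i\le m$, we have $\beta_i(x,f^{(n)})=\beta_i(x_{[m]},f)$.

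**Noise Tolerance:** For every model $f$ on $m$ features, every $i\le m$ and every $\zeta>0$, there is $\varepsilon_0>0$ with the following property. For all $n\ge m$ and all models $g$ with $\operatorname{dist}(f^{(n)},g)\le\varepsilon_0$,
$$\mu\big\{x:|\beta_i(x,g)-\beta_i(x,f^{(n)})|>\zeta\big\}\le\zeta .$$

The four existing indices in Table 1 satisfy the first two properties. Call feature $i$ *pivotal* if it passes the but-for test $f(x^{\{i\}})\ne f(x)$.

**Theorem 3.6.** *An aggregator satisfies Symmetry, Dummy Invariance and Noise Tolerance if and only if there are constants $c_0,c_1$ such that it always gives $c_1$ to pivotal features and $c_0$ to all other features.*

Null Feature forces $c_0=0$. Every monotonicity axiom of Biradar et al. requires $\beta_i$ to depend only on $\mathcal M_i$, and this forces $c_1=c_0$: compare the models $x_1$ and $x_1\vee x_2$ at $(1,1)$. Adding these two axioms therefore leaves only the zero aggregator.

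## 4 Evaluation of Existing Measures

### 4.1 Attack Model

Against aggregators, the adversary can simply flip the model on a fence. At points far from the decision boundary, this removes all information about the model.

**Proposition 4.1.** *Let $Z$ be a $d$-fence and let $x\notin Z$. If $f$ and $f'$ are each constant on the Hamming ball of radius $d$ around $x$, then*
$$\mathcal M(x,f\oplus 1_Z)=\mathcal M(x,f'\oplus1_Z).$$

In the setting of Example 1.1, let $f$ be the majority of the proxies and $f'$ the majority of the financial indicators. When $1\ll L\ll\sqrt n$, the hypothesis holds at all but $o(1)$ of the points. At those points, every aggregator gives the same scores to an almost entirely discriminatory model and an almost entirely fair one.

### 4.2 Robustness of Existing Indices and of SHAP

The Holler-Packel, Deegan-Packel and Responsibility indices of a non-null feature $i$ are
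$$|\mathcal M_i|,\qquad \sum_{S\in\mathcal M_i}\frac1{|S|},\qquad \max_{S\in\mathcal M_i}\frac1{|S|}.$$
Its Shapley-Shubik index is the probability that $i$ ends the shortest sufficient prefix of a random ordering.

**Proposition 4.2.** *After normalization, all four indices have manipulability $1-o(1)$ whenever $L\ll n$. The first three have manipulability at least $1/2-o(1)$ even when only two of the $2^n$ predictions may change.*

These results are consistent with the experiments of Biradar et al. Their biased classifier reads one sensitive feature. Whenever that feature is pivotal, it lies in every abductive explanation, and their three indices rank it first, possibly with ties. This protects neither the size of its score nor a bias spread over many features.

SHAP with the uniform baseline behaves very differently. In the Fourier basis, its game is $v(S)=\sum_{T\subseteq S}\hat f(T)\chi_T(x)$. The total score of a group $P$ is therefore
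$$\sum_{T\neq\emptyset}\frac{|T\cap P|}{|T|}\hat f(T)\chi_T(x).$$
By Parseval's identity, an attack changes this total by at most $\sqrt\varepsilon$ in expectation, for every $n$. By (2), no correction of SHAP that keeps its total score and satisfies Null Feature can retain this property.

## 5 Conclusion and Future Work

A normalized score that respects formal irrelevance can withstand changes to a $2^{-\omega(\sqrt n)}$ fraction of a model's predictions, and no more. The flow index attains the optimal rate. The chain index attains the threshold using only the explanations of the point at hand.

Our results concern binary features, the uniform distribution and the worst balanced model. We leave open whether an aggregator can attain the constant $2$, and what the threshold is for other distributions or restricted model classes. Applications that need to tolerate a constant rate of change must weaken soundness, and probabilistic explanations are a natural candidate.

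## References

- N. Alon, A. Krech, T. Szabó. Turán's theorem in the hypercube. *SIAM J. Discrete Math.*, 2007.
- C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, P. Kessel. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.
- M. Bienvenu, D. Figueira, P. Lafourcade. Shapley revisited: tractable responsibility measures for query answers. *PODS*, 2025.
- B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.
- G. Biradar, Y. Izza, E. Lobo, V. Viswanathan, Y. Zick. Axiomatic aggregations of abductive explanations. arXiv:2310.03131, 2023.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- D. Caraker, B. Arnold, D. Rhoads. The attribution impossibility. arXiv:2605.21492, 2026.
- D. Diochnos, S. Mahloujifar, M. Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. *NeurIPS*, 2018.
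- D. Ellis, M.-R. Ivan, I. Leader. Turán densities for daisies and hypercubes. arXiv:2401.16289, 2024.
- N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Related Fields*, 2014.
- X. Huang, O. Létoffé, J. Marques-Silva. Rigorous feature importance scores based on Shapley value and Banzhaf index. arXiv:2508.11959, 2025.
- X. Huang, J. Marques-Silva. The inadequacy of Shapley values for explainability. Preprint, 2023.
- A. Ignatiev, N. Narodytska, N. Asher, J. Marques-Silva. From contrastive to abductive explanations and back again. *AIxIA*, 2020.
- A. Ignatiev, N. Narodytska, J. Marques-Silva. Abduction-based explanations for machine learning models. *AAAI*, 2019.
- O. Létoffé, X. Huang, N. Asher, J. Marques-Silva. From SHAP scores to feature importance scores. arXiv:2405.11766, 2024.
- O. Létoffé, X. Huang, J. Marques-Silva. Towards rigorous explainability by feature attribution. arXiv:2604.15898, 2026.
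- S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. *Israel J. Math.*, 2006.
- Y. Ollivier, C. Villani. A curved Brunn-Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 2012.
- M. Pejić. On Turán problems for hypercubes, daisies and hypergraph products. arXiv:2611.25244, 2026.
- A. Shih, A. Choi, A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. *IJCAI*, 2018.
- D. Slack, S. Hilgard, E. Jia, S. Singh, H. Lakkaraju. Fooling LIME and SHAP. *AIES*, 2020.
- J. Yu, A. Ignatiev, P. Stuckey. On formal feature attribution and its approximation. arXiv:2307.03380, 2023.

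## Appendix A: Missing Proofs from Section 3

For nonzero nonnegative vectors $p$ and $q$, the triangle inequality gives
$$\frac12\Big\|\frac p{\|p\|_1}-\frac q{\|q\|_1}\Big\|_1\le\frac{\|p-q\|_1}{\|p\|_1}.\tag{3}$$
Both upper bounds follow the same plan. We show that an attack barely changes the unnormalized scores, and that their total is rarely small.

### A.1 Proof of Theorem 3.2

The first lemma joins any two large sets by subcubes that no small set can intercept. Write $[x,y]$ for the smallest subcube containing $x$ and $y$. For $a,b\geq 0$ and $\gamma\in(0,1)$, put
$$k(a,b)=(1+\gamma)\sqrt{n/2}\,\big(\sqrt a+\sqrt b\big),\qquad K(a,b)=2^{k(a,b)}e^{4(a+b)/\gamma^2}.$$

**Lemma A.1.** *Let $a,b>0$, and let $A,B$ be sets with $\mu(A)\ge e^{-a}$ and $\mu(B)\ge e^{-b}$. There are random points $X$ and $Y$, uniform on $A$ and $B$ respectively, and an event $G$ with $\Pr[G]\ge\gamma/4$, such that for every set $D$,*
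$$\Pr\big[G\text{ and }[X,Y]\cap D\ne\emptyset\big]\le K(a,b)\,\mu(D)^{1-\gamma}.$$

*Proof.* Identify the cube with $\{-1,1\}^n$. We generate $X$ and $Y$ one coordinate at a time. Let $p_i$ be the mean of coordinate $i$ of a uniform point of $A$, given that its earlier coordinates are $X_1,\dots,X_{i-1}$. Define $q_i$ in the same way from $B$ and $Y$. Draw a fresh $\xi_i$ uniformly from $[-1,1]$. Set $X_i=1$ exactly when $\xi_i\le p_i$, and $Y_i=1$ exactly when $\xi_i\le q_i$. The marginals are as required, and given the past, $X_i\ne Y_i$ with probability $|p_i-q_i|/2$.

The relative entropy of $X$ with respect to $\mu$ is at most $a$. The chain rule and Pinsker's inequality give $\mathbb E\sum_ip_i^2\le2a$. Likewise $\mathbb E\sum_iq_i^2\le2b$. By Cauchy-Schwarz, the expected Hamming distance between $X$ and $Y$ is at most $\sqrt{n/2}(\sqrt a+\sqrt b)$.

Let $G$ be the event that this distance is at most $k=k(a,b)$ and that
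$$\sum_i(p_i^2+q_i^2)\le8(a+b)/\gamma.$$
Two applications of Markov's inequality give
$$\Pr[G]\ge1-\frac1{1+\gamma}-\frac\gamma4\ge\frac\gamma4.$$

For $\sigma\subseteq\{1,\dots,\lfloor k\rfloor\}$, define a hybrid point $V^\sigma$ as follows. Let $j_i$ be the number of coordinates before $i$ at which $X$ and $Y$ disagree. Set $V_i^\sigma=Y_i$ if $j_i+1\in\sigma$, and $V^\sigma_i=X_i$ otherwise. On $G$, every point of $[X,Y]$ is one of these at most $2^k$ hybrids.

Fix $\sigma$. The choice between $X_i$ and $Y_i$ is determined by the past. So the conditional mean $c_i$ of $V^\sigma_i$ given the past is $p_i$ or $q_i$. Define
$$H_i=\mu\big(D\mid\text{the first }i\text{ coordinates are }V_1^\sigma,\dots,V_i^\sigma\big)^{1-\gamma}.$$
Given the past, let $m_z^{1-\gamma}$ be the value of $H_i$ when $V^\sigma_i=z$. With $z$ uniform on $\{-1,1\}$, Hölder's inequality gives
$$\mathbb E[H_i\mid\text{past}]=\mathbb E_z\big[(1+c_iz)m_z^{1-\gamma}\big]\le\big(\mathbb E_z(1+c_iz)^{1/\gamma}\big)^\gamma\,(\mathbb E_zm_z)^{1-\gamma}.$$
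The second factor is $H_{i-1}$. The first is at most $\cosh(c_i/\gamma)^\gamma\le e^{c_i^2/(2\gamma)}$. Hence
$$H_i\exp\Big(-\sum_{j\le i}\frac{c_j^2}{2\gamma}\Big)$$
is a nonnegative supermartingale.

Now $H_0=\mu(D)^{1-\gamma}$, and $H_n$ is the indicator of $V^\sigma\in D$. On $G$ we have $\sum_ic_i^2\le8(a+b)/\gamma$. Therefore
$$\Pr[G\text{ and }V^\sigma\in D]\le e^{4(a+b)/\gamma^2}\mu(D)^{1-\gamma}.$$
A union bound over $\sigma$ finishes the proof. ∎

Every load satisfies $\|\lambda(x)\|_1=\sum_Cw(x,C)\le1$, so $\Phi(\lambda)\le\sqrt n$.

**Lemma A.2.** *Let $f$ be balanced and let $\delta=e^{-a}$ with $a>0$. Suppose $K(a,\ln4)\,\varepsilon^{1-\gamma}\le\kappa$, and put $\tau=\delta^2\gamma^2/(100n)$. Then*
$$\mu\{x:\|\lambda^f(x)\|_1\le\tau\}\le2\delta.$$

*Proof.* Suppose not. Then one class of $f$ contains a set $A$ with $\mu(A)\ge\delta$ on which $\|\lambda^f(x)\|_1\le\tau$. Let $B$ be the other class, and apply Lemma A.1 with $b=\ln 4$.

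For $x\in A$ and $y\in B$, choose $C(x,y)\in\mathcal C(x,f)$ inside the set of features where $x$ and $y$ differ. Define
$$w^*(x,C)=\Pr[G\text{ and }C(X,Y)=C\mid X=x]$$
for $x\in A$, and set $w^*=0$ elsewhere. Since $Q(x,C(x,y))\subseteq[x,y]$, Lemma A.1 shows that (1) holds. So $w^*$ is a flow. Its load $\lambda^*$ vanishes off $A$, and
$$\mathbb E_x\|\lambda^*(x)\|_1=\mu(A)\Pr[G]\ge\delta\gamma/4.$$

For $t\in(0,1)$, and for all $x$ and $i$,
$$\sqrt{(1-t)\lambda_i^f(x)+t\lambda^*_i(x)}\ \ge\ (1-t)\sqrt{\lambda^f_i(x)}+\frac{t\lambda_i^*(x)}{2\sqrt{\tau+t}}.$$
Off $A$, this follows from $\sqrt{1-t}\ge1-t$. On $A$, we also use that the square root has slope at least $1/(2\sqrt{\tau+t})$ on $(0,\tau+t]$.

The mixture $(1-t)\lambda^f+t\lambda^*$ is a load for $f$. Optimality of $\lambda^f$ gives
$$\Phi(\lambda^f)\ge(1-t)\Phi(\lambda^f)+\frac{t\delta\gamma}{8\sqrt{\tau+t}}.$$
Rearranging, dividing by $t$ and letting $t\to0$ yields $\Phi(\lambda^f)\ge\delta\gamma/(8\sqrt\tau)=\frac54\sqrt n$. This contradicts $\Phi\le\sqrt n$. ∎

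**Lemma A.3.** *If $\operatorname{dist}(f,g)\le\varepsilon$, then $\mathbb E_x\|\lambda^f(x)-\lambda^g(x)\|_1\le7n\kappa^{1/4}$.*

*Proof.* Let $D$ be the set where $f\ne g$. Take an optimal flow for $f$, and delete the weight of every pair $(x,C)$ whose subcube meets $D$. The surviving sets are contrastive explanations for $g$, so the result is a flow for $g$. Its load $\lambda^\circ$ satisfies $\lambda^\circ\le\lambda^f$, and (1) gives $\mathbb E_x\|\lambda^f-\lambda^\circ\|_1\le\kappa$.

Using $\sqrt p-\sqrt q\le\sqrt{p-q}$ for $p\ge q$, and then Cauchy-Schwarz,
$$\Phi(\lambda^g)\ge\Phi(\lambda^\circ)\ge\Phi(\lambda^f)-\sqrt{n\kappa}.$$
Exchanging $f$ and $g$ gives $\Phi(\lambda^f)\ge\Phi(\lambda^g)-\sqrt{n\kappa}$. Hence $\Phi(\lambda^\circ)\ge\Phi(\lambda^g)-2\sqrt{n\kappa}$.

The function $\sqrt t+t^2/8$ is concave on $[0,1]$, and the midpoint of $\lambda^g$ and $\lambda^\circ$ is a load for $g$. So
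$$\Phi(\lambda^g)\ge\Phi\Big(\frac{\lambda^g+\lambda^\circ}2\Big)\ge\frac{\Phi(\lambda^g)+\Phi(\lambda^\circ)}2+\frac1{32}\,\mathbb E_x\|\lambda^g-\lambda^\circ\|_2^2 .$$
It follows that $\mathbb E_x\|\lambda^g-\lambda^\circ\|_2^2\le32\sqrt{n\kappa}$. By Cauchy-Schwarz, $\mathbb E_x\|\lambda^g-\lambda^\circ\|_1\le6n^{3/4}\kappa^{1/4}$. Adding $\kappa$ gives the claim. ∎

*Proof of Theorem 3.2.* Null features have load zero. Suppose a non-null feature $i$ had $\lambda^f_i(x)=0$. Giving every contrastive explanation the same sufficiently small positive weight defines a flow. Mixing in this flow with coefficient $t$ gains $\Omega(\sqrt t)$ in the term $(x,i)$ of $\Phi$ and loses $O(t)$ elsewhere. For small $t$ this contradicts optimality. Every point has a non-null feature, so the index is well defined and sound.

Take $a=2(1-4\gamma)^2L^2/n$ and $\delta=e^{-a}$. Since $\sqrt n\ll L\ll n$, each of $a$, $\sqrt n$ and $\log n$ is $o(L)$. Also
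$$k(a,\ln4)=(1+\gamma)(1-4\gamma)L+O(\sqrt n)\le(1-3\gamma)L+o(L).$$
Thus $K(a,\ln4)\,\varepsilon^{1-\gamma}\le2^{-2\gamma L+o(L)}\le\kappa$ for large $n$. By (3) and Lemmas A.2 and A.3, the manipulability is at most
$$2\delta+\frac{7n\kappa^{1/4}}\tau=2\delta+2^{-\gamma L/4+o(L)}.$$
Since $\delta=2^{-o(L)}$, this is at most $3\delta$ for large $n$. ∎

### A.2 Proof of Theorem 3.3

We use the following theorem of Mossel et al. (2006). Let $\mu(A)=e^{-a^2/2}$ and $\mu(B)=e^{-b^2/2}$ with $a,b\ge0$. Let $x$ be uniform, and obtain $y$ by flipping each feature independently with probability $t\in(0,1/2]$. With $\rho=1-2t$,
$$\Pr[x\in A,\ y\in B]\ge\exp\Big(-\frac{a^2+2\rho ab+b^2}{2(1-\rho^2)}\Big)\ge\exp\Big(-\frac{(a+b)^2}{8t(1-t)}\Big).\tag{4}$$

**Lemma A.4.** *If $f$ is balanced and $0<h\le n/2$, then $\mu\{x:W(x,f)\le e^{-h}\}\le8e^{-3h^2/(8n)}$.*

*Proof.* Let $A$ be the set of such points in one class, assumed nonempty, and let $B$ be the other class. Take $t=h/(2n)\le1/4$.

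If $x\in A$ and $y\in B$, the flipped set contains a contrastive explanation of $x$. Since $\binom njt^j\le e^{tn}$ for all $j$, every $x\in A$ satisfies
$$\Pr[y\in B\mid x]\le\sum_{C\in\mathcal C(x,f)}t^{|C|}\le e^{tn}W(x,f)\le e^{-h/2}.$$
By (4), $(a+b)^2\ge4t(1-t)h\ge3h^2/(2n)$. So
$$\mu(A)\mu(B)\le e^{-(a+b)^2/4}\le e^{-3h^2/(8n)}.$$
Use $\mu(B)\ge1/4$ and sum over the two classes. ∎

*Proof of Theorem 3.3.* Fix a nonempty set $C$. The subcubes $Q(x,C)$ partition the cube. Suppose $|C|\ge2$ and $C\in\mathcal C(x,f)$. Then $x^C$ is the unique point of $Q(x,C)$ carrying the minority label. So each subcube contains at most one such $x$, and
$$\mu\{x:C\in\mathcal C(x,f)\}\le2^{-|C|}\qquad(|C|\ge2).\tag{5}$$

It follows that each subcube has at most two points $x$ at which $C$ lies in exactly one of $\mathcal C(x,f)$ and $\mathcal C(x,g)$. This also holds when $|C|=1$, since the subcube then has only two points. There are no such points unless $f$ and $g$ differ on the subcube, and they differ on at most $\varepsilon2^n$ subcubes. Therefore
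$$\mathbb E_x\|u(x,f)-u(x,g)\|_1\le\sum_{C\ne\emptyset}\binom n{|C|}^{-1}2\varepsilon=2n\varepsilon .$$
Apply (3) and Lemma A.4 with $e^{-h}=2^{-L/2}$. The theorem follows because $3(\ln2)^2/32>1/23$. ∎

### A.3 Proofs of Theorems 3.5 and 3.1

*Proof of Theorem 3.5.* Let $\ell=\lfloor n/m\rfloor$. Partition $N$ into groups $P_j$, each containing a block $B_j$ of $\ell$ features. Let $\theta$ be the least integer with $\Pr[\mathrm{Bin}(\ell,\frac12)<\theta]^m\ge1/4$. Set $f(x)=1$ if and only if some block has at least $\theta$ ones.

By the central limit theorem, $\theta=\ell/2+O(\sqrt n)$ and $1/4\le\mu(f=0)\le1/4+o(1)$. So $f$ is balanced for large $n$. Let $E$ be the set of points at which every block has at least $\theta+d/(m-1)$ ones.

For each $j$, take a $d$-fence of density at most $\varepsilon$ on the features $N\setminus P_j$. Let $Z_j$ be the set of points whose restriction to $N\setminus P_j$ lies in this fence. Define $g_j=0$ on $Z_j$ and $g_j=f$ elsewhere.

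For part 1, let $x\in E$ with $g_j(x)=1$, and let $C\in\mathcal C(x,g_j)$. Put $C'=C\setminus P_j$. There are two cases.

- If $|C'|\ge d$, then $Q(x,C')$ meets $Z_j$.
- If $|C'|<d$, then some block other than $B_j$ contains fewer than $d/(m-1)$ features of $C$. So $f(x^C)=1$. As $g_j(x^C)=0$, we have $x^C\in Z_j$. Membership in $Z_j$ ignores $P_j$, so $x^{C'}\in Z_j$.

In both cases, flipping a subset of $C'$ changes $g_j$. Minimality gives $C=C'$. Thus no contrastive explanation meets $P_j$.

The blocks are independent, so
$$\mu(E)=\Pr\big[\mathrm{Bin}(\ell,\tfrac12)\ge\theta+d/(m-1)\big]^m.$$
For part 2, use the standard moderate deviation estimate
$$\Pr[\mathrm{Bin}(\ell,\tfrac12)\ge\ell/2+v]=e^{-(2+o(1))v^2/\ell}\qquad(\sqrt\ell\ll v\ll\ell)$$
with $v=(1+o(1))L/(m-1)$. Part 3 follows from the central limit theorem, since $\theta=\ell/2+O(1)$ when $m=2$.

Finally, the set $E\setminus\bigcup_jZ_j$ has measure at least $\mu(E)-m\varepsilon$. On it, Null Feature gives $\beta_{P_j}(x,g_j)=0$ for every $j$, and so
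$$\sum_j|\beta_{P_j}(x,f)-\beta_{P_j}(x,g_j)|\ge|\beta_N(x,f)|\ge s.$$
Taking expectations and choosing the best $j$ gives (2). ∎

*Proof of Theorem 3.1.* For probability vectors $p,q$ and any group $P$, we have $|\sum_{i\in P}(p_i-q_i)|\le\frac12\|p-q\|_1$. So (2) gives
$$\Delta(n,L)\ge\mu(E)/m-\varepsilon.$$

For part 1, $\Delta$ is nonincreasing in $L$, so we may take $L=c\sqrt n$ with $c>0$ fixed. Then $\varepsilon\to0$, and part 3 of Theorem 3.5 applies.

For part 2, we have $L^2/n\to\infty$. Also $\varepsilon=o(\mu(E))$, since $L^2/n=o(L)$. Theorems 3.5 and 3.2 now give, for every fixed $m$ and $\gamma$,
$$-2\Big(\frac m{m-1}\Big)^2-o(1)\ \le\ \frac n{L^2}\ln\Delta(n,L)\ \le\ -2(1-4\gamma)^2+o(1).$$
Let $m\to\infty$ and $\gamma\to0$. ∎

### A.4 Proof of Proposition 3.4

For the algorithm, choose $c$ with $8e^{-3c^2/8}\le\zeta/2$. Put $h=c\sqrt n$ and $r=\lceil4h\rceil$, and assume $n$ is large. In one trial, order the features at random and evaluate $f$ on $Q(x,T)$, where $T$ consists of the first $r$ features. If a prefix of length at most $r$ is a contrastive explanation, return its last feature. Run up to $\lceil e^{2h}\rceil$ trials. This takes $2^{O(\sqrt n)}$ evaluations.

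Let $W'$ be the contribution to $W$ from sets larger than $r$. By (5), $\mathbb E_xW'\le2^{-r}$. By Markov's inequality and Lemma A.4, all but a $\zeta/2+o(1)$ fraction of points have $W>e^{-h}$ and $W'\le e^{-2h}$. At such a point, each trial succeeds with probability $W-W'$, so some trial succeeds with probability $1-o(1)$. By (3), the output given success is within $W'/W\le e^{-h}$ of the chain index.

For the lower bound, use the construction of Theorem 3.5 with $m=2$ and $L=c'\sqrt n$. Choose $c'>0$ small enough that $\mu(E)\ge0.24$ for large $n$. Replace each fence by a uniformly random translate. It remains a fence, each fixed input lies in $Z_j$ with probability at most $\varepsilon$, and $g_j$ is balanced for large $n$.

Run an algorithm that makes $q$ evaluations on $f$ and a random $x$. We may assume that it always names a feature. For some $j$, with probability at least $0.12$, both $x\in E$ and the named feature lies in $P_j$. Except with probability $(q+1)\varepsilon$, neither $x$ nor any queried point lies in $Z_j$, and then the run on $g_j$ is identical. So the algorithm names a null feature of $(x,g_j)$ with probability at least $0.12-(q+1)\varepsilon$. This must be at most $0.1$, which gives $q+1\ge0.02\cdot2^{c'\sqrt n}$. ∎

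### A.5 Proof of Theorem 3.6

A feature is pivotal exactly when it lies in every abductive explanation, so the stated rules are aggregators. They satisfy Symmetry and Dummy Invariance. Altering an $\varepsilon_0$ fraction of the predictions changes whether $i$ is pivotal on at most a $2\varepsilon_0$ fraction of the points. This gives Noise Tolerance.

For the converse, consider two instances in which the features in question are both pivotal or both non-pivotal. By Symmetry and Dummy Invariance, we may assume that they are feature $1$ of $(y,f)$ and feature $1$ of $(y',f')$, where both models have $m\ge2$ features. Suppose their scores $s$ and $s'$ differ. We use the second moment method to show that noise makes the two instances indistinguishable.

Choose $0<\zeta<\min\{|s-s'|/2,\ 2^{-m}/10\}$. Let $\varepsilon_0$ satisfy Noise Tolerance for both models, and put $\nu=\min\{\varepsilon_0/2,\ 2^{-m}/10\}$. These numbers stay fixed as $n\to\infty$.

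*Adding noise.* Obtain $g$ by flipping each value of $f^{(n)}$ independently with probability $\nu$. With probability $1-o(1)$, the function $g$ is nonconstant and within distance $\varepsilon_0$ of $f^{(n)}$. Let $x$ be an independent uniform extension of $y$. The extensions of $y$ have measure $2^{-m}$, so
$$\Pr\big[|\beta_1(x,g)-s|>\zeta\big]\le2^m\zeta+o(1)\le\tfrac1{10}+o(1).\tag{6}$$

Let $\mathcal R$ be the family of sets $T$ for which the value at $x^T$ was flipped. Let $F$ be the event that $\mathcal R$ contains no subset of $[m]$. Then $\Pr[F]\ge1-2^m\nu\ge9/10$.

On $F$, flipping any member of $\mathcal C(y,f)$ changes $g(x)$. A set containing no such member changes $g(x)$ exactly when it lies in $\mathcal R$. So on $F$, the family $\mathcal C(x,g)$ consists of the minimal members of $\mathcal C(y,f)\cup\mathcal R$.

*Removing the dependence on $f$.* Let $\mathcal H$ contain each set $T\subseteq N$ with $T\not\subseteq\{1\}$ independently with probability $\nu$. Let $\mathcal H_0=\{\{1\}\}$ in the pivotal case, and $\mathcal H_0=\emptyset$ otherwise. Let $b(\mathcal H)$ be the score of feature $1$ when the contrastive explanations are the minimal members of $\mathcal H\cup\mathcal H_0$. Every nonempty antichain of nonempty sets arises from some model, so this is well defined; put $b=0$ if the family is empty. By Symmetry, $b$ is invariant under permutations fixing $1$.

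For an injection $\pi:[m]\to N$ with $\pi(1)=1$, let $J_\pi$ be the indicator of the event that
$$\pi(T)\in\mathcal H\iff T\in\mathcal C(y,f)\qquad\text{for all }T\subseteq[m]\text{ with }T\not\subseteq\{1\}.$$
The law of $\mathcal H\cup\mathcal H_0$ given $J_{\mathrm{id}}=1$ equals the law of $\mathcal C(y,f)\cup\mathcal R$ given $F$. By (6) and invariance, for every $\pi$,
$$\Pr\big[|b(\mathcal H)-s|>\zeta\ \big|\ J_\pi=1\big]\le\tfrac19+o(1).\tag{7}$$

All the $J_\pi$ have the same positive mean, which does not depend on $n$. Two of them are independent when their images share only feature $1$, and this holds for all but an $O(1/n)$ fraction of the pairs. So $J=\sum_\pi J_\pi$ satisfies $\operatorname{Var}(J/\mathbb EJ)\to0$. Averaging (7) over $\pi$ gives
$$\Pr\big[|b(\mathcal H)-s|>\zeta\big]\le\tfrac19+o(1)+\mathbb E\Big|\frac J{\mathbb EJ}-1\Big|=\tfrac19+o(1).$$

The same argument applies to $(y',f')$, with the same $\mathcal H$ and $b$. For large $n$, therefore, $b(\mathcal H)$ is within $\zeta$ of both $s$ and $s'$ with positive probability. This contradicts the choice of $\zeta$. ∎

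## Appendix B: Missing Proofs from Section 4

*Proof of Proposition 4.1.* For $|T|\le d$, flipping $T$ changes $f\oplus1_Z$ at $x$ exactly when $x^T\in Z$. Every set of size $d$ contains such a $T$, so no contrastive explanation has more than $d$ features. Hence $\mathcal C(x,f\oplus1_Z)$ consists of the minimal sets $T$ with $x^T\in Z$. The same holds for $f'$. ∎

*Proof of Proposition 4.2.* Let $f(x)=x_1$. Every sound measure gives feature $1$ the score $1$. Let $Z$ be a $d$-fence of density at most $\varepsilon$ on the features $2,\dots,n$, and put
$$g(x)=x_1\oplus1_Z(x_2,\dots,x_n).$$

Consider any $x$ with $(x_2,\dots,x_n)\notin Z$. Any $d$ features either include feature $1$ or span a subcube through $x$ that meets the fence. In both cases $g$ is not constant on that subcube. So every sufficient set has more than $n-d$ features.

The normalized Holler-Packel and Deegan-Packel scores of feature $1$ are then at most $1/(n-d)$. So is its normalized Responsibility score, because the features of any one abductive explanation already have total Responsibility at least $1$. Its Shapley-Shubik score is at most $d/n$, because it must occupy one of the last $d$ positions to end a sufficient prefix.

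By monotonicity in $L$, we may assume $L\to\infty$, so these points have measure $1-o(1)$. Since $d=o(n)$, the first claim follows.

For the second claim, take $Z=\{0\}$ instead, which changes two predictions. Whenever $T=\{j\ge2:x_j=1\}$ is nonempty, we have
$$\mathcal C(x,g)=\{\{1\},T\},\qquad \mathcal M(x,g)=\{\{1,j\}:j\in T\}.$$
The three normalized scores of feature $1$ are $1/2$, $1/2$ and $1/(|T|+1)$. ∎
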